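# TWO-SIDED BOUNDS AND INTEGRAL TESTS FOR EMPIRICAL PROCESSES ON VAPNIK–ČERVONENKIS CLASSES

Claude

*Autonomous unpublished manuscript*

For every countable Vapnik–Červonenkis graph class, every law and every size of an i.i.d. sample, the expected supremum of the symmetrized empirical process is determined up to a factor proportional to the VC dimension. The formula involves only a weight on the sample space and the sizes of individual functions, and it needs no moment assumption. For classes with bounded means, we obtain a necessary and sufficient integral test for pregaussianity. We also characterize the central limit theorem for triangular arrays with i.i.d. rows, uniformly small summands, and convergent means and covariances. A series test for weighted empirical processes follows.

*AMS subject classifications.* 60F17, 60G15, 60E15.

*Key words and phrases.* Empirical process, Vapnik–Červonenkis class, envelope, integral test, triangular array, weighted empirical process.

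## 1. Introduction.

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ on $(T,\mathscr B)$, and let $(\varepsilon_i)$ be independent random signs. Let $\mathscr F$ be a class of measurable real functions, with envelope $F:=\sup_{\mathscr F}|f|$. *All classes in this paper are countable.* Put

$$\nu_n(f):=n^{-1/2}\sum_{i\le n}(f(X_i)-P(f)),\qquad S_n(f):=\sum_{i\le n}\varepsilon_if(X_i).$$

Write $\|\cdot\|_{\mathscr F}$ for the supremum norm over $\mathscr F$ and $\|\cdot\|_2$ for the norm of $L^2(P)$. For integrable functions, $n^{-1/2}E\|S_n\|_{\mathscr F}$ is within universal constant factors of $E\|\nu_n\|_{\mathscr F}+\sup_{\mathscr F}|P(f)|$.

Pollard (1982, 1984) proved that a Vapnik–Červonenkis (VC) graph class is $P$-Donsker if $F\in L^2(P)$. Alexander (1987a) proved that, when $\sup_{\mathscr F}|P(f)|<\infty$, such a class is $P$-Donsker exactly when it is $P$-pregaussian and

$$u^2P[F>u]\to0\quad\text{as }u\to\infty.\tag{1.1}$$

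This leaves two questions.

First, pregaussianity is itself a statement about the supremum of a process, and one would like to read it off from the functions. Alexander gave integral tests which do this for certain weighted classes of sets.

Second, the theorem does not say how large the process is at a given $n$, or what happens when the class changes with $n$. There the Gaussian process and the largest summand no longer decide the matter. Take the indicators of $n$ equally likely cells, divided by $(\log n)^{3/4}$. The summands tend uniformly to 0, and so does the Gaussian process with the covariance of $S_n$. Yet $\|S_n\|_{\mathscr F}\to\infty$ in probability.

We show that both questions have the same answer. *An envelope condition becomes necessary once the functions are allowed to exceed the envelope at a suitable price.* For the Gaussian process the price is

$$I_\omega(f):=\int_1^\infty\big\|(|f|-u\omega)_+\big\|_2\,\frac{du}{u(\log u)^{1/2}}.\tag{1.2}$$

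A VC graph class with bounded means is pregaussian if and only if $\sup_{\mathscr F}I_\omega(f)$ can be made arbitrarily small with $\omega\in L^2(P)$. Pollard's condition is the case $\omega=F$, when the price is 0. Our main theorem gives the price at sample size $n$, and so determines $E\|S_n\|_{\mathscr F}$ through the Gaussian, Poisson and heavy-tailed regimes at once. No distance between two members of the class appears in the formula.

For general classes, Talagrand (1987) described Gaussian suprema by majorizing measures on the index set. Building on Bednorz and Latała (2014), Bednorz and Martynek (2022) split any empirical process into a chaining part and a part controlled by $E\sup\sum|f(X_i)|$. The latter is again the supremum of an empirical process. Park and Pham (2024) described it through coverings of the event that it is large. For VC classes, Giné and Koltchinskii (2006) gave bounds in terms of variances and envelopes, with matching lower bounds under a fullness assumption on the entropy. The two-sided bound below holds for every VC graph class. Its proof uses none of these general theorems.

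Several ingredients have earlier sources. Cutting the functions into strata is the method of Alexander (1987a), although our strata come from an optimal weight instead of from $F$. Finding a weight by duality follows the factorization theorems of Maurey (1974). The lower bound uses planting and second moments, as in Mossel, Niles-Weed, Sun and Zadik (2022). It also fixes a law for the index, a viewpoint recently developed for Bernoulli processes by Liu and Zadik (2026). Integrals like (1.2) occur for random Fourier series (Marcus and Pisier, 1981) and in the small Lebesgue spaces (Fiorenza and Karadzhov, 2004).

## 2. The main results.

The *dimension* of $\mathscr F$ is the largest $m$ for which there are points $x_1,\dots,x_m$ and reals $u_1,\dots,u_m$ such that $(1_{[f(x_i)>u_i]})_{i\le m}$ takes all $2^m$ values as $f$ ranges over $\mathscr F$. The VC graph classes are those of finite dimension. Throughout, $d\ge1$ is an upper bound for the dimension, and $K$ is a universal constant which may change from line to line. Inequalities between functions are meant a.e.

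Fix $n$ and set

$$\lambda:=nP,\qquad\phi(y):=e^y-1-y,\qquad N_k:=\exp(2^k).$$

For $p\ge1$ define the norm

$$\|g\|_{(p)}:=\inf\{t>0:\ |g|\le t\ \text{ and }\ \lambda(\phi(p|g|/t))\le p\}.$$

Up to constants, this is Chernoff's bound for the level that $S_n(g)$ exceeds with probability $e^{-p}$, except that it is never less than the size of one jump. For example, if $m=nP(A)>0$, then $\|1_A\|_{(p)}$ is of order

$$1+(pm)^{1/2}+\frac{p}{\log(2+p/m)}.$$

A *weight* is a measurable function $\omega\ge0$. Its size is

$$\|\omega\|_*:=\inf\{\lambda(\omega_1)+\lambda(\omega_2^2)^{1/2}:\ \omega\le\omega_1+\omega_2,\ \omega_1,\omega_2\ge0\}.$$

The price that $f$ pays for exceeding $\omega$ is

$$J_\omega(f):=\inf\Big\{\sum_{k\ge0}\|g_k\|_{(2^k)}:\ |f|\le\omega+\sum_{k\ge0}g_k,\quad0\le g_k\le N_k\,\omega\Big\}.$$

Thus a piece of $f$ that exceeds the weight by a factor $e^p$ is charged its deviation at probability $e^{-p}$. Finally, let

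$$\Lambda_n(\mathscr F):=\inf_\omega\Big\{\|\omega\|_*+\sup_{f\in\mathscr F}J_\omega(f)\Big\}.$$

This is a deterministic convex minimization over one function on $T$.

**THEOREM 2.1.** *Let $P$ and $n\ge1$ be arbitrary.*

(i) *For every class $\mathscr F$,* $\ \Lambda_n(\mathscr F)\le K\,E\|S_n\|_{\mathscr F}$.

(ii) *If $\mathscr F$ has dimension at most $d$, then* $\ E\|S_n\|_{\mathscr F}\le Kd\,\Lambda_n(\mathscr F)$.

**REMARK 2.2.** The factor $d$ cannot be reduced. Take the subsets of $\{1,\dots,m\}$ with at most $d$ elements, $P$ uniform and $n=d$. Let $\omega=1/N_k$, with $N_k\ge d^{1/2}$. As $m\to\infty$ we eventually have $\Lambda_n\le2$, while $E\|S_n\|_{\mathscr F}\ge d/2-o(1)$.

The VC property cannot be dropped either. If a class of sets shatters $n$ points and $P$ is uniform on them, then $\Lambda_n\le n^{1/2}$ and $E\|S_n\|_{\mathscr F}\ge n/K$. So a class of sets satisfies (ii), with some constant valid for all $P$ and $n$, if and only if it is a VC class.

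We turn to the Gaussian limit. Let $W_P$ be the centered Gaussian process on $L^2(P)$ with covariance $P(fg)$, and put

$$\Lambda_\infty(\mathscr F):=\inf_\omega\Big\{\|\omega\|_2+\sup_{f\in\mathscr F}I_\omega(f)\Big\}.$$

**THEOREM 2.3.** *Let $\mathscr F\subset L^2(P)$ have dimension at most $d$. Then*

$$K^{-1}\Lambda_\infty(\mathscr F)\le E\|W_P\|_{\mathscr F}\le Kd^{1/2}\Lambda_\infty(\mathscr F).\tag{2.1}$$

*If $\sup_{\mathscr F}|P(f)|<\infty$, then $\mathscr F$ is $P$-pregaussian if and only if*

$$\text{for every }\epsilon>0\text{ there is a weight }\omega\in L^2(P)\text{ with }\sup_{f\in\mathscr F}I_\omega(f)\le\epsilon.\tag{2.2}$$

*The first inequality in* (2.1), *and the necessity of* (2.2) *for classes with bounded means, do not require finite dimension.*

**COROLLARY 2.4.** *A VC graph class with $\sup_{\mathscr F}|P(f)|<\infty$ is $P$-Donsker if and only if* (1.1) *and* (2.2) *hold.*

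We derive this corollary from Theorem 2.1, which gives a new proof of Alexander's theorem for countable classes.

Our criteria depend only on the functions $|f|$. Hence the single dominating function in Pollard's theorem can be replaced by an arbitrary dominating class.

**COROLLARY 2.5.** *Let $\mathscr F$ have dimension at most $d$. Let $\mathscr G$ be any class such that each $f\in\mathscr F$ satisfies $|f|\le|g|$ for some $g\in\mathscr G$. Then*

$$E\|S_n\|_{\mathscr F}\le Kd\,E\|S_n\|_{\mathscr G}.$$

*If $\mathscr G$ is $P$-Donsker and $\sup_{\mathscr G}|P(g)|<\infty$, then $\mathscr F$ is $P$-Donsker.*

A related statement is the Lévy–Ottaviani inequality for VC classes of Bednorz and Latała (2014).

**REMARK 2.6.** Symmetry can identify the weight. Suppose a compact group acts measurably and transitively on $T$, preserving $P$ and the $L^2(P)$ closure of $\mathscr F$. The functional $I_\omega(f)$ is convex in $\omega$ and lower semicontinuous in $f$, so we may average $\omega$ over the group. The weight in (2.2) can then be taken constant, and the test involves only the distribution of each $|f|$.

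Now let the law and the class change with $n$. Let $X_{n1},\dots,X_{nn}$ be i.i.d. with law $P^{(n)}$, and put $\lambda_n:=nP^{(n)}$. Let $\{f_{nt}:t\in\Theta\}$ have dimension at most $d$ for each $n$, where $\Theta$ is countable, and set

$$Z_n(t):=\sum_{i\le n}\big(f_{nt}(X_{ni})-P^{(n)}(f_{nt})\big).$$

We assume that the summands are small, as they are after the usual truncation, and that moments converge:

$$\begin{aligned}&|f_{nt}|\le\delta_n\text{ for all }t,\text{ where }\delta_n\to0;\\&n^{1/2}P^{(n)}(f_{nt})\text{ converges uniformly in }t\text{ to a bounded function};\\&\lambda_n(f_{ns}f_{nt})\text{ converges for all }s,t.\end{aligned}\tag{2.3}$$

Let $e_n(s,t):=\lambda_n((f_{ns}-f_{nt})^2)^{1/2}$ and $e:=\lim e_n$. Below, $J$ is computed with $\lambda_n$.

**THEOREM 2.7.** *Under* (2.3), *$Z_n$ converges weakly in $l^\infty(\Theta)$ to a tight Gaussian process if and only if both of the following hold.*

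(i) *$(\Theta,e)$ is totally bounded, and $\lim_{\alpha\to0}\limsup_n\sup_{e(s,t)<\alpha}e_n(s,t)=0$.*

(ii) *For every $\epsilon>0$ there are weights $\omega_n$ with*

$$\limsup_n\lambda_n(\omega_n^2)<\infty\qquad\text{and}\qquad\limsup_n\ \sup_{t}J_{\omega_n}(f_{nt})\le\epsilon.$$

## 3. Weighted empirical processes.

Let $\mathscr C$ be a VC class of sets with $P(C)\le\frac12$ for all $C\in\mathscr C$, and let $q$ be any positive function on $\mathscr C$. The process $\nu_n(C)/q(C)$ is the empirical process of the VC graph class

$$\mathscr F_q:=\{1_C/q(C):C\in\mathscr C\}.$$

Alexander (1987a, Theorem 3.5 and Corollary 3.9) gave explicit tests for its convergence in two cases. In one, $q$ is a monotone function of $P(C)$. In the other, $\mathscr C$ consists of the lower orthants of a cube under the uniform law and $q$ is monotone and continuous. Both extend the theorem of Cibisov and O'Reilly (O'Reilly, 1974).

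A single series handles every $\mathscr C$, $P$ and $q$. Define

$$a_q(\epsilon):=P\Big[\bigcup\{C:q(C)\le\epsilon\}\Big],\qquad\sigma_k^2:=\sup\Big\{\frac{P(C)}{q(C)^2}:\ 2^{-k-1}<q(C)\le2^{-k}\Big\}.$$

An empty supremum is 0, and terms with $\sigma_k=0$ are omitted below.

**THEOREM 3.1.** *$\mathscr F_q$ is $P$-Donsker if and only if $a_q(\epsilon)=o(\epsilon^2)$ as $\epsilon\to0$ and*

$$\sum_{k\ge0}\exp(-\epsilon/\sigma_k^2)<\infty\quad\text{for all }\epsilon>0.\tag{3.1}$$

When the condition on $a_q$ fails, one discards the smallest sets, as in Alexander (1987b). The weight $q_n$ then depends on $n$. Whenever (2.3) holds, Theorem 2.7 with $f_{nC}=n^{-1/2}1_C/q_n(C)$ gives necessary and sufficient conditions for convergence.

## 4. Proof of the main theorem.

We begin with an outline. For the upper bound, we cut each $f$ into layers which inherit the VC property. Layer $k$ lies under $N_k\omega$, so it behaves like a set of $\exp(Kd2^k)$ functions, and a union bound suffices.

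For the lower bound, duality yields a random member $\tau$ of $\mathscr F$, together with an intensity at which to plant extra sample points favorable to $\tau$. After a few planted points are deleted, the enlarged sample has a law with bounded second moment relative to a true Poisson sample. The true sample must therefore already be about as favorable to some member of the class.

For $H\ge0$ write $[f]_H:=\max(-H,\min(f,H))$.

**LEMMA 4.1.** *Let $\mathscr G$ have dimension at most $d$, with $|g|\le H$ for all $g\in\mathscr G$.*

(i) *If $\psi(x,\cdot)$ is nondecreasing for each $x$, then the functions $x\mapsto\psi(x,g(x))$ form a class of dimension at most $d$.*

(ii) *For every finite measure $Q$ and $0<\delta<1$, $\mathscr G$ has a $\delta Q(H^2)^{1/2}$-net in $L^2(Q)$ with at most $(K/\delta)^{Kd}$ elements.*

(iii) $E\|S_n\|_{\mathscr G}\le Kd^{1/2}E\big(\sum_{i\le n}H(X_i)^2\big)^{1/2}$.

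Part (i) follows by pulling back the thresholds $u_i$. Part (ii) is Theorem 2.6.7 of van der Vaart and Wellner (1996), and (iii) follows from (ii) by Dudley's entropy bound.

Let $B_p(g):=\inf\{t>0:\lambda(\phi(p|g|/t))\le p\}$. This is a norm, and $\|g\|_{(p)}=\max(\|g\|_\infty,B_p(g))$. We have $\phi(\theta y)\le\theta^2\phi(y)$ for $0\le\theta\le1$ and $y\ge0$. Hence, for $1\le p\le r$,

$$B_p(g)\le(p/r)^{1/2}B_r(g),\qquad B_r(g)\le(r/p)B_p(g).\tag{4.1}$$

Also $\phi(y)\ge y^2/2$ for $y\ge0$, and $\phi(y)\le y^2$ on $[0,1]$. Hence

$$\big(p\lambda(g^2)/2\big)^{1/2}\le\|g\|_{(p)}\le p\|g\|_\infty+\big(p\lambda(g^2)\big)^{1/2}.\tag{4.2}$$

The next lemma controls one layer. The large auxiliary sample in its proof is a device used by Devroye (1982).

**LEMMA 4.2.** *Let $p\ge1$ and $t>0$. Let $\mathscr G$ be a finite class of dimension at most $d$. Suppose that $|g|\le H\le t$ and $B_p(g)\le t$ for all $g\in\mathscr G$, and that $\lambda(H^2)\le e^pt^2$. Then*

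$$E\big(\|S_n\|_{\mathscr G}-Kdt\big)_+\le Kdt\,e^{-p}.$$

**PROOF.** Take $t=1$ and $R:=\lceil e^{7p}\rceil$. Let $\mathbb X=(X_{ij})_{i\le n,j\le R}$ be i.i.d. with law $P$. Obtain $X_i$ by choosing an entry of row $i$ uniformly at random. Put

$$\Delta:=\max_{g\in\mathscr G}\Big|R^{-1}\sum_{i,j}\phi(p|g(X_{ij})|)-\lambda(\phi(p|g|))\Big|.$$

The map $y\mapsto\phi(p|y|)$ has Lipschitz constant at most $pe^p$ on $[-1,1]$. Symmetrization, the contraction principle and Lemma 4.1(iii) give

$$E\Delta\le KR^{-1}pe^p(dRe^p)^{1/2}\le Kd^{1/2}e^{-p}.$$

Let $|g|_{\mathbb X}^2:=\sum_{i,j}g(X_{ij})^2$ and $\delta:=e^{-7p}$. Given $\mathbb X$, choose a $\delta|H|_{\mathbb X}$-net $\mathscr G_0\subset\mathscr G$ for this norm with at most $e^{Kdp}$ elements. Let $\pi g$ be a nearest point of $\mathscr G_0$ to $g$. Conditionally on everything but the signs, $S_n$ is subgaussian for $|\cdot|_{\mathbb X}$. Dudley's bound therefore gives

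$$E\max_g|S_n(g-\pi g)|\le K(dp)^{1/2}\delta\,E|H|_{\mathbb X}\le Kd^{1/2}e^{-p}.$$

Since $\cosh y-1\le\phi(|y|)$, each $g$ satisfies $E[e^{\pm pS_n(g)}\mid\mathbb X]\le e^{p+\Delta}$. So for $Y:=\|S_n\|_{\mathscr G_0}$ and any real $a$,

$$E[(Y-a-\Delta/p)_+\mid\mathbb X]\le E[e^{p(Y-a)-\Delta}\mid\mathbb X]\le2e^{Kdp+p-pa}.$$

This is at most $e^{-p}$ when $a$ is a large enough multiple of $d$. Combining the three estimates proves the lemma. □

**PROOF OF THEOREM 2.1(ii).** By monotone convergence we may assume $\mathscr F$ is finite. Let $M>\Lambda_n(\mathscr F)$. Choose $\omega$ with $\|\omega\|_*<M$ and, for each $f$, functions $g_k$ as in the definition of $J_\omega(f)$ with $\sum_k\|g_k\|_{(2^k)}\le M$. Set

$$s_k:=\sum_{j\ge k}2^{(k-j)/2}\|g_j\|_{(2^j)}.$$

Then $s_k\le M$ and $\sum s_k\le4M$. Let $t_k=t_k(f)$ be the least element of $\{M2^{-i}:0\le i\le k\}$ which is at least $s_k$. Then $\sum t_k\le10M$.

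Define

$$H_k:=\min(t_k,N_k\omega),\qquad G_{-1}:=\omega,\qquad G_k:=G_{k-1}+H_k,\qquad f_k:=[f]_{G_k}-[f]_{G_{k-1}}.$$

Because $g_k\le H_k$, we have

$$f=[f]_\omega+\sum_kf_k,\qquad|f_k|\le H_k,\qquad|f_k|\le\sum_{j\ge k}g_j.$$

By (4.1), $B_{2^k}(f_k)\le s_k\le t_k$.

Write $\omega\le\omega_1+\omega_2$ with $\lambda(\omega_1)\le M$ and $\lambda(\omega_2^2)\le M^2$. Then $H_k^2\le2t_kN_k\omega_1+2N_k^2\omega_2^2$. Since $2^{-k}M\le t_k\le M$,

$$\lambda(H_k^2)\le4N_k^2M^2\le\exp(2^{k+2})\,t_k^2.$$

Fix $k$ and a value of $(t_0,\dots,t_k)$. For the functions $f$ with this value, $f_k(x)$ is a fixed nondecreasing function of $f(x)$. So the corresponding $f_k$ form a class of dimension at most $d$. By (4.1), Lemma 4.2 applies to it with $p=2^{k+2}$ and $t=4t_k$. There are at most $(k+1)!\le\exp(2^{k+1})$ values of $(t_0,\dots,t_k)$, so

$$E\max_f\big(|S_n(f_k)|-Kd\,t_k(f)\big)_+\le KdM\exp(-2^{k+1}).$$

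Lemma 4.1(iii) gives $E\max_f|S_n([f]_\omega)|\le Kd^{1/2}M$. Summing over $k$ and using $\sum t_k(f)\le10M$ completes the proof. □

For the lower bound we need the following inequality.

**LEMMA 4.3.** *Let $\Pi$ be a Poisson process with intensity $\lambda'$ on a finite set. Let $A$ be an independent finite point process whose $m$th factorial moment measure has density $\rho_m$ with respect to $(\lambda')^m$, with $\rho_0=1$. If $EG(\Pi)^2<\infty$, then*

$$EG(\Pi+A)\le\big(EG(\Pi)^2\big)^{1/2}\Big(\sum_{m\ge0}\frac1{m!}\|\rho_m\|^2\Big)^{1/2},$$

*where the norms are those of $L^2((\lambda')^m)$.*

**PROOF.** Let $D_zG(\Pi):=G(\Pi+\delta_z)-G(\Pi)$ and $\gamma_m(z_1,\dots,z_m):=ED_{z_1}\cdots D_{z_m}G(\Pi)$. By Theorem 1.1 of Last and Penrose (2011),

$$EG(\Pi)^2=\sum_m\|\gamma_m\|^2/m!.$$

Now $G(\Pi+A)$ is the sum, over all subconfigurations of $A$, of the corresponding iterated differences of $G$ at $\Pi$. Taking expectations gives $EG(\Pi+A)=\sum_m\langle\gamma_m,\rho_m\rangle/m!$. The Cauchy–Schwarz inequality justifies the interchange of sums and gives the bound. □

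**PROPOSITION 4.4.** *Let $\mathscr F$ be any class and $U>0$. Suppose $|f|\le2U$ for all $f\in\mathscr F$, and $E\|S_n\|_{\mathscr F}\le U$. Then there is a weight $\omega$ with*

$$\lambda(\omega^2)^{1/2}+\sup_{\mathscr F}J_\omega(f)\le KU.$$

**PROOF.** In Steps 1–4 we assume that $\mathscr F$ and $T$ are finite, and that each point has positive mass.

*Step 1: Duality.* Fix $k_*$ with $4n^{1/2}\le N_{k_*}$. Let $\Lambda^*$ be the infimum of $\lambda(\omega^2)^{1/2}+z$ over $\omega\ge0$, $g_{fk}\ge0$ and $z\in\mathbb R$, where $0\le k\le k_*$, subject to

$$\sum_k\|g_{fk}\|_{(2^k)}\le z,\qquad|f|\le\omega+\sum_kg_{fk},\qquad g_{fk}\le N_k\omega\qquad(f\in\mathscr F).$$

It is enough to show $\Lambda^*\le KU$.

This finite-dimensional convex program is strictly feasible, so Lagrange multipliers exist. For the three families of constraints, call them $\mu_0(f)\ge0$, $\tilde w_f\ge0$ and $\tilde v_{fk}\ge0$. The last two are functions on $T$, paired through $\lambda$. Minimizing the Lagrangian in $z$, $\omega$ and $g_{fk}$, and using homogeneity, we find that $\mu_0$ is a probability measure and

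$$\Lambda^*=\sum_f\lambda(\tilde w_f|f|),$$

$$h:=\sum_f\tilde w_f+\sum_{f,k}N_k\tilde v_{fk}\quad\text{satisfies}\quad\lambda(h^2)\le1,$$

$$\lambda\big((\tilde w_f-\tilde v_{fk})g\big)\le\mu_0(f)\|g\|_{(2^k)}\quad\text{for all }g\ge0.$$

Let $\mu$ be the average of $\mu_0$ and the uniform law on $\mathscr F$, and let $E_\mu$ denote averaging over $f\sim\mu$. Put $w_f:=\tilde w_f/(2\mu(f))$ and $v_{fk}:=\tilde v_{fk}/(2\mu(f))$. Then

$$\Lambda^*=2E_\mu\lambda(w_f|f|),\qquad E_\mu w_f\le h,\qquad E_\mu v_{fk}\le h/N_k.$$

Moreover $u:=(w_f-v_{fk})_+$ satisfies $\lambda(ug)\le\|g\|_{(p)}$ for all $g\ge0$, where $p=2^k$.

Apply this to $g=y/p$, with $y:=\min(\log(1+u),p)$. By convexity, $\|g\|_{(p)}\le1+\lambda(\phi(y))/p$. Also $\phi(y)\le y(e^y-1)/2\le uy/2$. Hence $\lambda(uy)\le p+\lambda(uy)/2$, that is,

$$\lambda\big(u\min(\log(1+u),p)\big)\le2p.\tag{4.3}$$

*Step 2: Levels.* Define the *level* $\kappa_f(x)$ as the least $k\in\{0,\dots,k_*+1\}$ such that $v_{fj}(x)\le w_f(x)/2$ whenever $k\le j\le k_*$.

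If $\kappa_f(x)=k\ge1$, then $w_f(x)<2v_{f,k-1}(x)$. Hence, for $0\le k\le k_*+1$,

$$E_\mu\big(w_f1_{[\kappa_f=k]}\big)\le2\exp(-2^{k-1})\,h.\tag{4.4}$$

If $\kappa_f(x)\le k\le k_*$, then $u(x)\ge w_f(x)/2$ in (4.3). Hence

$$\lambda\big(w_f\min(\log(1+w_f),2^k)\,1_{[\kappa_f\le k]}\big)\le8\cdot2^k.\tag{4.5}$$

By (4.4) and $\lambda(h)\le n^{1/2}$, the top level $k_*+1$ contributes at most $U$ to $E_\mu\lambda(w_f|f|)$. Redefine $w_f$ to be 0 on that level. It remains to prove $E_\mu\lambda(w_f|f|)\le KU$.

*Step 3: Planting.* Let $\lambda'$ be the product of $\lambda$ and the uniform law on $\{-1,1\}$. Let $\Pi$ be Poisson with intensity $\lambda'$, and put

$$G(\Pi):=\max_f\Big|\sum_{(x,s)\in\Pi}sf(x)\Big|.$$

The Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991, Chapter 6) gives

$$(E\|S_m\|_{\mathscr F}^2)^{1/2}\le K(E\|S_m\|_{\mathscr F}+2U),$$

and $E\|S_m\|_{\mathscr F}\le\lceil m/n\rceil U$. Averaging over a Poisson number $m$ of points gives $EG(\Pi)^2\le KU^2$.

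Set $\theta:=1/64$, and take $\operatorname{sgn}0:=1$. Independently of $\Pi$, draw $\tau$ from $\mu$. Given $\tau=f$, let $A_0$ be a Poisson process with $\lambda'$-density

$$a_f(x,s):=2\theta\,w_f(x)1_{[s=\operatorname{sgn}f(x)]}.$$

Give a point $(x,s)$ the level $\kappa_f(x)$ and the *length* $l_f(x):=\log\max(w_f(x),1)$. A point of $A_0$ at level $k$ *survives* if the other points of $A_0$ at levels at most $k$ have total length at most $2^k/4$. Let $A$ consist of the survivors.

If the total length exceeds $2^k/4$, it still does so after each length is truncated at $2^k$. By Mecke's formula, Markov's inequality and (4.5), a point is therefore deleted with probability at most $32\theta=\frac12$. The sum of $s\tau(x)$ over $\Pi$ has mean 0, so

$$EG(\Pi+A)\ge E\sum_{(x,s)\in A}|\tau(x)|\ge\frac\theta2E_\mu\lambda(w_f|f|).\tag{4.6}$$

*Step 4: The second moment.* Put $a_{fk}:=a_f1_{[\kappa_f=k]}$ and

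$$\Psi_{fk}(z_1,\dots,z_{m-1}):=1_{[\sum_jl_f(z_j)\le2^k/4]}\prod_{j<m}a_f(z_j)1_{[\kappa_f(z_j)\le k]}.$$

If $m$ points all survive, then in particular one of highest level among them survives. The multivariate Mecke formula therefore bounds the factorial moment densities of $A$ by

$$\rho_m(z_1,\dots,z_m)\le\sum_k\sum_{i\le m}E_\mu\big[a_{fk}(z_i)\Psi_{fk}((z_j)_{j\ne i})\big].\tag{4.7}$$

Fix $k$ and write $p=2^k$. We have

$$w_f^2=w_f\min(w_f,1)e^{l_f},\qquad\min(w_f,1)\le2\min(\log(1+w_f),p).$$

So (4.5) gives, for every $f$,

$$\|\Psi_{fk}\|^2\le e^{p/4}(32\theta^2p)^{m-1}=e^{p/4}(p/128)^{m-1}.$$

By (4.4), $\|E_\mu a_{fk}\|^2\le e^{-p}$. Let $f,f'$ be independent with law $\mu$. Since the $a_{fk}$ are nonnegative,

$$\|E_\mu(a_{fk}\otimes\Psi_{fk})\|^2=E\big[\langle a_{fk},a_{f'k}\rangle\langle\Psi_{fk},\Psi_{f'k}\rangle\big]\le e^{-3p/4}(p/128)^{m-1}.$$

Let $\rho_{mk}$ be the $k$th term on the right of (4.7). Using $\sum_{m\ge1}m^2x^{m-1}/m!=(1+x)e^x\le e^{2x}$, we get

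$$\sum_{m\ge1}\frac{\|\rho_{mk}\|^2}{m!}\le e^{-3p/4+p/64}\le e^{-p/2}.$$

Minkowski's inequality now gives

$$\Big(\sum_{m\ge0}\frac{\|\rho_m\|^2}{m!}\Big)^{1/2}\le1+\sum_{k\ge0}\exp(-2^k/4)\le3.$$

By Lemma 4.3, $EG(\Pi+A)\le KU$. Together with (4.6), this proves the finite case.

*Step 5: The general case.* Enumerate $\mathscr F=\{f_1,f_2,\dots\}$. Take finite $\sigma$-fields $\mathscr B_m$ increasing to the $\sigma$-field generated by $\mathscr F$, and let $f_i^m:=E[f_i\mid\mathscr B_m]$. By Jensen's inequality, $\{f_i^m:i\le m\}$ satisfies the hypotheses. The finite case gives $\omega^m$ and $g_{ik}^m$ with

$$\lambda((\omega^m)^2)^{1/2}+\sum_k\|g_{ik}^m\|_{(2^k)}\le KU,\qquad|f_i^m|\le\omega^m+\sum_kg_{ik}^m,\qquad0\le g_{ik}^m\le N_k\omega^m.$$By (4.2), $g_{ik}^m$ has $L^2(\lambda)$ norm at most $KU2^{-k/2}$. Along a subsequence, $\omega^m$ and all the $g_{ik}^m$ converge weakly in $L^2(\lambda)$. By the geometric bound, the sums over $k$ converge weakly to the sums of the limits. Also $f_i^m\to f_i$ strongly.

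The pointwise inequalities pass to the limit. So do the norm bounds, because the unit balls concerned are convex and closed in $L^2(\lambda)$. □

**PROOF OF THEOREM 2.1(i).** Let $U:=E\|S_n\|_{\mathscr F}$; we may assume $0<U<\infty$. Conditioning on the sample and using Jensen's inequality gives $E\max_iF(X_i)\le U$. So the event $[\max_iF(X_i)\le2U]$ has probability at least $\frac12$. Considering the disjoint events on which exactly one $F(X_i)$ exceeds $2U$, we obtain

$$\tfrac12\lambda(F1_{[F>2U]})\le E\max_iF(X_i)\le U.$$

By Jensen's inequality again, the class $\{f1_{[F\le2U]}:f\in\mathscr F\}$ satisfies the hypotheses of Proposition 4.4. Add $F1_{[F>2U]}$ to the resulting weight. □

## 5. Proofs of the limit theorems.

Two properties of (1.2) will be used. Put $r_k(f):=\|(|f|-N_k\omega)_+\|_2$. Integrating over $[N_k^{1/2},N_k]$ gives

$$\sum_{k\ge0}2^{k/2}r_k(f)\le2I_\omega(f).\tag{5.1}$$

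Next, $a+u/a\ge u^{1/2}$ for $a,u>0$. The substitution $u=v^2$ then shows that

$$|f'|\le(|f|-a\omega)_+\quad\text{implies}\quad I_{\omega/a}(f')\le2^{1/2}I_\omega(f).\tag{5.2}$$

**PROOF OF THEOREM 2.3.** Suppose $U:=E\|W_P\|_{\mathscr F}<\infty$. By Talagrand's theorem (1987; see also Talagrand, 2021, Section 2.11), $\mathscr F$ lies in the closed convex hull of 0 and a sequence $(h_j)$ with

$$\|h_j\|_2(\log(j+1))^{1/2}\le KU.$$

Let $\omega:=\sum_j(j+1)^{-2}|h_j|$. Then $\|\omega\|_2\le KU$. The integrand of $I_\omega(h_j)$ vanishes for $u\ge(j+1)^2$, so $I_\omega(h_j)\le KU$. Since $I_\omega$ is convex and lower semicontinuous on $L^2(P)$, the first inequality of (2.1) follows, for any class.

For the second, let $\|\omega\|_2+\sup_{\mathscr F}I_\omega(f)<M$. Write

$$f=[f]_{N_0\omega}+\sum_kf_k,\qquad f_k:=[f]_{N_{k+1}\omega}-[f]_{N_k\omega}.$$

Then $\|f_k\|_2\le r_k(f)$. Round $r_k(f)$ up to $t_k(f)\in\{2M2^{-i}:0\le i\le k\}$. By (5.1), $\sum_k2^{k/2}t_k(f)\le KM$.

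The class $\{f_k:t_k(f)=t\}$ has dimension at most $d$ and radius at most $t$. It has an envelope of norm at most $2^kN_{k+1}t$. By Lemma 4.1(ii) and Dudley's bound, the supremum of $|W_P|$ over it has mean at most $Kt(d2^k)^{1/2}$. Gaussian concentration gives

$$E\sup_f\big(|W_P(f_k)|-K(d2^k)^{1/2}t_k(f)\big)_+\le K(k+1)M\exp(-2^k).$$

The functions $[f]_{N_0\omega}$ contribute at most $Kd^{1/2}M$. Summing over $k$ proves (2.1).

Now assume the means are bounded. In that case pregaussianity is equivalent to total boundedness in $L^2(P)$ together with

$$E\sup_{\|f-g\|_2<\alpha}|W_P(f)-W_P(g)|\to0\quad\text{as }\alpha\to0.\tag{5.3}$$

Suppose these hold. For each $\epsilon$ there is a map $\pi:\mathscr F\to\mathscr F$ with finite range and $E\sup_f|W_P(f-\pi f)|\le\epsilon$. The first inequality of (2.1) gives $\omega_0\in L^2(P)$ with $\sup_fI_{\omega_0}(f-\pi f)\le K\epsilon$. Then $\omega:=\omega_0+\max_f|\pi f|$ is in $L^2(P)$ and satisfies $\sup_fI_\omega(f)\le K\epsilon$. This proves (2.2) without using the dimension.

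Conversely, take $\omega$ from (2.2), and write $f=[f]_{a\omega}+f'$ with $a$ so large that $\|\omega\|_2\le a\epsilon$. The functions $f'$ form a class of dimension at most $d$. By (5.2) and (2.1), $E\sup|W_P(f')|\le Kd^{1/2}\epsilon$, and hence also $\sup\|f'\|_2\le Kd^{1/2}\epsilon$. The class $\{[f]_{a\omega}\}$ has a finite entropy integral, and $f\mapsto[f]_{a\omega}$ is a contraction of $L^2(P)$. Since $\epsilon$ is arbitrary, total boundedness and (5.3) follow. □

**PROOF OF COROLLARY 2.4.** For every Donsker class with bounded means, (2.2) holds by Theorem 2.3, and (1.1) holds by Lemma 2.3.9 of van der Vaart and Wellner (1996).

For sufficiency, we first show that

$$\Lambda_n(\mathscr F)\le KMn^{1/2}\quad\text{whenever}\quad\Lambda_\infty(\mathscr F)<M\ \text{ and }\ \sup_{u>0}u^2P[F>u]\le M^2.\tag{5.4}$$

Choose $\omega$ with $\|\omega\|_2+\sup I_\omega(f)<M$. Put

$$b:=Mn^{1/2},\qquad\bar\omega:=\omega+F\min(1,F/b).$$

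The tail bound gives $P(F1_{[F>b]})\le2M^2/b$ and $P(F^41_{[F\le b]})\le2M^2b^2$. Hence $\|\bar\omega\|_*\le5b$.

Use the weight $N_0\bar\omega$, with $g_0:=0$ and

$$g_k:=\min(|f|,N_k\bar\omega)-\min(|f|,N_{k-1}\bar\omega),\qquad k\ge1.$$

Where $g_k\neq0$ we have $F>N_{k-1}F\min(1,F/b)$, and so $F<b/N_{k-1}$. Thus $\|g_k\|_\infty\le b/N_{k-1}$. Also $\|g_k\|_2\le r_{k-1}(f)$. By (4.2) and (5.1), $\sum\|g_k\|_{(2^k)}\le Kb$, which proves (5.4).

Now assume (1.1) and (2.2). Given $\epsilon$, take $\omega$ from (2.2) and write $f=[f]_{a(\omega+1)}+f'$. The functions $f'$ have envelope at most $F1_{[F>a]}$. By (1.1) and (5.2), for large $a$ they satisfy the hypotheses of (5.4) with $M=3\epsilon$. Theorem 2.1 and symmetrization give

$$\sup_nE\sup_f|\nu_n(f')|\le Kd\epsilon.$$

The class $\{[f]_{a(\omega+1)}\}$ is Donsker by Pollard's theorem. Since $\epsilon$ is arbitrary, $\nu_n$ is asymptotically equicontinuous on $\mathscr F$ for the $L^2(P)$ distance. The class is totally bounded by Theorem 2.3, so it is Donsker. □

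**PROOF OF COROLLARY 2.5.** We have $\Lambda_n(\mathscr F)\le\Lambda_n(\mathscr G)$, so the inequality follows from the two parts of Theorem 2.1. If $\mathscr G$ is Donsker with bounded means, then it is bounded in $L^2(P)$ and satisfies (1.1) and (2.2). All three properties pass to $\mathscr F$, and Corollary 2.4 applies. □

**PROOF OF THEOREM 2.7.** By (2.3) and Lindeberg's theorem, the finite-dimensional distributions converge to Gaussian limits.

Suppose $Z_n$ converges weakly to a tight limit. Then $\Theta$ is totally bounded and $Z_n$ is asymptotically equicontinuous for the intrinsic pseudometric of the limit. The same holds for $e$, since the limiting means are bounded. The summands tend uniformly to 0, so the Hoffmann-Jørgensen inequality upgrades equicontinuity in probability to equicontinuity in mean square. With the uniform convergence of the means, this gives (i).

It also gives, for each $\epsilon$, a map $\pi:\Theta\to\Theta$ with finite range such that

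$$\limsup_nE\sup_t|S_n(f_{nt}-f_{n,\pi t})|<\epsilon.$$

For large $n$, Proposition 4.4 applies to these differences with $U=\epsilon$. Add $\max_t|f_{n,\pi t}|$ to the resulting weight. This function has $L^2(\lambda_n)$ norm bounded in $n$, and (ii) follows with $K\epsilon$ in place of $\epsilon$.

Conversely, assume (i) and (ii). Given $\epsilon$, take $\omega_n$ from (ii), and choose $j$ with $\limsup_n\lambda_n(\omega_n^2)^{1/2}\le\epsilon N_j$. Put

$$a:=1+\sum_{k<j}N_k,\qquad H_n:=\min(\delta_n,a\omega_n),\qquad f_{nt}=[f_{nt}]_{H_n}+f_{nt}'.$$

If $(g_k)$ is admissible in the definition of $J_{\omega_n}(f_{nt})$, then $|f_{nt}'|\le\sum_{k\ge j}g_k$. For $k\ge j$ we also have $g_k\le N_{k+1}\omega_n/N_j$. Shifting the index by one and using (4.1), we get

$$J_{\omega_n/N_j}(f_{nt}')\le2J_{\omega_n}(f_{nt}).$$

By Theorem 2.1, $\limsup_nE\sup_t|S_n(f_{nt}')|\le Kd\epsilon$.

For the remaining part we use a standard local inequality (Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1). Suppose a class of dimension at most $d$ has an envelope $H\le\delta$ with $\lambda(H^2)\le D^2$. For $0<\eta\le D$ and $L:=\log(eD/\eta)$,

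$$E\sup\{|S_n(g-g')|:\lambda((g-g')^2)\le\eta^2\}\le K\big(\eta(dL)^{1/2}+\delta dL\big).$$

Apply this to $\{[f_{nt}]_{H_n}\}$, for which $D$ is bounded in $n$ and $\delta=\delta_n\to0$. Truncation does not increase $L^2$ distances. So (i) and symmetrization yield

$$\lim_{\alpha\to0}\limsup_nE\sup_{e(s,t)<\alpha}|Z_n(s)-Z_n(t)|\le Kd\epsilon.$$

Since $\epsilon$ is arbitrary and $\Theta$ is totally bounded, weak convergence follows. □

**PROOF OF THEOREM 3.1.** For $\mathscr F_q$, the condition $a_q(\epsilon)=o(\epsilon^2)$ is (1.1). It is necessary: since $P(C)\le\frac12$, $F$ is at most twice the envelope of the centered class. It also implies $F\in L^1(P)$, so the means are bounded. We assume it from now on.

Suppose (3.1) holds, and fix $\epsilon$. Put

$$V_k:=\bigcup\{C:q(C)\le2^{-k}\},\qquad\theta_k:=\exp(-\epsilon^2/\sigma_k^2),\qquad\omega:=1+\sum_k\theta_k2^{k+1}1_{V_k}.$$

The norms $\|2^{k+1}1_{V_k}\|_2$ are bounded and $\sum\theta_k<\infty$, so $\omega\in L^2(P)$.

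Let $f=1_C/q(C)$. If $q(C)>1$, then $I_\omega(f)=0$. If $2^{-k-1}<q(C)\le2^{-k}$, then $f\le\omega/\theta_k$, and so

$$I_\omega(f)\le2\sigma_k(\log\theta_k^{-1})^{1/2}=2\epsilon.$$

Thus (2.2) holds, and Corollary 2.4 applies.

Conversely, suppose $\mathscr F_q$ is Donsker. Its $L^2(P)$ covering numbers $\mathcal N(\delta)$ are finite, and $\delta^2\log\mathcal N(\delta)\to0$ by Sudakov's theorem. In particular the $\sigma_k$ are bounded.

Let $\mathscr K_\delta:=\{k:\delta<\sigma_k\le2\delta\}$. For $k\in\mathscr K_\delta$, choose $C_k$ with $2^{-k-1}<q(C_k)\le2^{-k}$ and $P(C_k)>\delta^2q(C_k)^2$. Then

$$\delta^24^{-k-1}<P(C_k)\le\delta^24^{1-k}.$$

If $k,l\in\mathscr K_\delta$ and $l\ge k+3$, then $P(C_l)\le P(C_k)/4$. Hence

$$\big\|1_{C_k}/q(C_k)-1_{C_l}/q(C_l)\big\|_2^2\ge\frac{P(C_k\setminus C_l)}{q(C_k)^2}\ge\tfrac34\delta^2.$$

It follows that $|\mathscr K_\delta|\le3\mathcal N(\delta/3)=\exp(o(\delta^{-2}))$. Summing $|\mathscr K_\delta|\exp(-\epsilon/4\delta^2)$ over dyadic $\delta$ gives (3.1). □
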